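\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rank}{rank}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\dn}{^{\downarrow}}

\begin{document}

\title{Computing the $(k,p)$-Support Norm\\ beyond Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $(k,p)$-support norm of a vector is the $\ell_p$-norm of an explicit $k$-sparse vector which does not depend on $p$. The same is known with any symmetric gauge function in place of the $\ell_p$-norm.
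In this paper we determine what becomes of this formula when the supports of size $k$ are replaced by an arbitrary family of overlapping groups.
We show that it remains exact if and only if the groups form a matroid, in which case we give it in closed form.
For any family of groups of size at most $k$, a single vector determines the norm, for all gauges at once, within the factor $\sum_{j=1}^k(\sqrt j-\sqrt{j-1})^2\leq 1+\frac14\ln k$. This factor is best possible for every $k$.
For nested cardinality constraints we compute the norm in $\mathcal O(d\log d)$ time. The results carry over to joint rank constraints on several matrices.
\end{abstract}

{\bfseries Keywords.} $k$-support norm, group lasso with overlap, symmetric gauge functions, matroids, majorization.

\section{Introduction}

Many regularizers for sparse and low rank estimation are built from two ingredients: a family of admissible supports, and a norm which measures vectors on those supports. The unit ball of the regularizer is the convex hull of the admissible vectors of norm at most one. Evaluating such a regularizer amounts to solving a convex program with one block of variables for each support.

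For supports of size at most $k$ this program has an explicit solution. It was found for the Euclidean norm by Argyriou, Foygel and Srebro \cite{AFS}, for the $\ell_p$-norms by McDonald, Pontil and Stamos \cite{MPS}, and for all symmetric gauge functions by Kim, Tawarmalani and Richard \cite{KTR}. In each case one keeps the largest components, replaces the others by a constant block, and applies the underlying norm to the result. Thus one vector serves for every choice of the norm.

These proofs use the invariance of the family of supports under all permutations of the coordinates. That invariance is lost in most structured problems, for instance when subsets of the variables have their own sparsity budgets, or when several matrices share a rank budget. Our goal is to extend the formula to every family of supports. We associate with each vector $w$ a vector $z(w)$, which we call its \emph{profile}, and we determine how well the profile represents the norm.

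Our contributions are as follows: i) we define the profile, show that no other vector represents the norms more accurately, and reduce the matrix case to the vector case (Section \ref{sec:norm}); ii) we prove that for groups of size at most $k$ the profile gives the norm within a factor $c_k\leq 1+\frac14\ln k$, which is optimal for every $k$ (Section \ref{sec:computing}); iii) we prove that the formula is exact for matroids, and that for any other family no such formula exists, even for the $\ell_p$-norms with $p$ in a short interval (Section \ref{sec:computing}); iv) we give algorithms for the profile, including one which handles any number of nested cardinality constraints within the $\mathcal O(d\log d)$ bound obtained in \cite{MPS} for a single constraint (Section \ref{sec:optimization}). Proofs of the supporting propositions are collected in the appendix.

{\bf Notation.}
Let $\N_d=\{1,\dots,d\}$. For $x\in\R^d$ and $A\subseteq\N_d$ we write $x(A)=\sum_{i\in A}x_i$. The vector $x_A$ agrees with $x$ on $A$ and vanishes elsewhere, and $\one_A$ is the indicator vector of $A$. The vector of absolute values of $x$ is $|x|$, its nonincreasing rearrangement is $|x|\dn$, and $S_j(x)=\sum_{i=1}^j|x|\dn_i$. We write $x\prec y$ if $S_j(x)\leq S_j(y)$ for all $j\in\N_d$. A \emph{symmetric gauge function}, or simply a \emph{gauge}, is a norm $\phi$ on $\R^d$ which is invariant under signed permutations. Its dual norm $\phi_*$ is again a gauge. Throughout, $\frac1p+\frac1q=1$ and $H_n=\sum_{j=1}^n1/j$. The bound $\mathcal O(d\log d)$ counts arithmetic operations and comparisons.

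\section{Background and Previous Work}
\label{sec:background}

Let $w\in\R^d$, $k\in\N_d$ and $|w|\dn_0=\infty$. Let $\ell$ be the largest element of $\{0,\dots,k-1\}$ such that
\begin{equation}
(k-\ell)|w|\dn_\ell-\sum_{i>\ell}|w|\dn_i\geq0,
\label{eq:test}
\end{equation}
and define
\begin{equation}
T_k(w)=\big(|w|\dn_1,\dots,|w|\dn_\ell,\underbrace{\theta,\dots,\theta}_{k-\ell},0,\dots,0\big),
\qquad \theta=\frac1{k-\ell}\sum_{i>\ell}|w|\dn_i.
\label{eq:Tk}
\end{equation}
The main theorem of \cite{MPS} states that, for $p\in(1,\infty)$, the $(k,p)$-support norm of $w$ equals $\|T_k(w)\|_p$ and can be computed in $\mathcal O(d\log d)$ time. The most general form of this identity that we know is \cite[Thm.~3.1]{KTR}: for every gauge $\phi$, the norm generated by the $k$-sparse vectors in the unit ball of $\phi$ equals $\phi(T_k(w))$. The corresponding matrix norms are studied in \cite{GG}, and $T_k(w)$ also describes the optimal unbiased sparsifications of $w$ \cite{Barnes}.

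For a general family of groups the Euclidean version of the norm is the group lasso with overlap \cite{JOV}, for which no general closed form is available \cite[Sec.~3.1]{CMMP}. Two small cases, in which the groups are the edges of a cycle of length three or four, are worked out in \cite[App.~C]{OJV}. Both are matroids. Obozinski and Bach \cite{OB} study $\ell_p$ relaxations of penalties on the support and give algorithms when the penalty is submodular. The hard constraints considered here are in general not submodular penalties.

Our treatment of matroids uses two classical ideas, the greedy algorithm \cite{Edmonds} and the principal partition, in the form of Fujishige's lexicographically optimal base \cite{Fujishige}. That base solves a whole family of separable convex problems at once, see also \cite{TPC}, and the $\ell_p$ formula \eqref{eq:closed} below is an instance of this phenomenon. To our knowledge the identity for all gauges, its converse, and the sharp bound for arbitrary groups are new.

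We call a family $\G$ of subsets of $\N_d$ a \emph{group structure} if it contains all singletons and is closed under taking subsets. Its members are the \emph{groups}. The \emph{rank} $r(A)$ is the size of a largest group contained in $A$, and we always write $k=r(\N_d)$. The structure is a \emph{matroid} if, for every $A$, all maximal groups contained in $A$ have $r(A)$ elements. In that case $r$ is submodular. One example is the family $\G_k$ of all sets of size at most $k$. Others are the forests of a graph, the linearly independent subsets of a dictionary, and the \emph{laminar} structures
\begin{equation}
\G=\{I\subseteq\N_d: |I\cap L|\leq k_L\text{ for all }L\in\mathcal L\},
\label{eq:laminar}
\end{equation}
where any two sets in $\mathcal L$ are nested or disjoint and the $k_L$ are positive integers.

We use the following standard facts. For the first three see \cite[Ch.~II--IV]{Bhatia}, and for the last see \cite[Thm.~39.1]{Schrijver}.
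\begin{itemize}
\item[(F1)] If $x\prec y$, then $x$ is a convex combination of signed permutations of $y$. In particular, $\phi(x)\leq\phi(y)$ for every gauge $\phi$.
\item[(F2)] The dual of the gauge $S_j$ is $\max\{\|\cdot\|_\infty,\|\cdot\|_1/j\}$.
\item[(F3)] The nonincreasing vectors of singular values of two matrices of the same size satisfy $\sigma(V+V')\prec\sigma(V)+\sigma(V')$.
\item[(F4)] If $\G$ is not a matroid, then there are a set $K$ and distinct indices $a,b,c\notin K$ such that $K\cup\{a,b\}$ and $K\cup\{c\}$ are groups, while $K\cup\{a,c\}$ and $K\cup\{b,c\}$ are not.
\end{itemize}

\section{The $(\G,\phi)$-Support Norm}
\label{sec:norm}

We begin with the definition of the norm and of the vector that will represent it.

\begin{definition}
Let $\G$ be a group structure and $\phi$ a gauge. The $(\G,\phi)$-support norm of $w\in\R^d$ is
\[
\|w\|_{(\G,\phi)}=\min\Big\{\sum_{I\in\G}\phi(v^I):\ \sum_{I\in\G}v^I=w,\ \supp(v^I)\subseteq I\Big\}.
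\]
We write $\|w\|_{(\G,p)}$ when $\phi$ is the $\ell_p$-norm.
\end{definition}

Adding subsets of existing groups does not change the minimum, so the definition includes every family of groups which covers $\N_d$. The $(k,p)$-support norm is $\|\cdot\|_{(\G_k,p)}$. The unit ball is
\begin{equation}
\co\{v\in\R^d:\supp(v)\in\G,\ \phi(v)\leq1\},
\label{eq:ball}
\end{equation}
and maximizing a linear function over this set gives the dual norm $\max_{I\in\G}\phi_*(u_I)$. As the latter depends only on $|u|$, we have
\begin{equation}
\|w\|_{(\G,\phi)}=\max\big\{\lb u,|w|\rb:\ u\geq0,\ \phi_*(u_I)\leq1\text{ for all }I\in\G\big\}.
\label{eq:dual}
\end{equation}

\begin{definition}
For $w\in\R^d$ and every integer $j\geq0$ let
\begin{equation}
Z(j)=\max\big\{\lb f,|w|\rb:\ f\in[0,1]^d,\ f(I)\leq j\text{ for all }I\in\G\big\}.
\label{eq:Z}
\end{equation}
The profile of $w$ is the vector $z=z(w)\in\R^d$ with $z_j=Z(j)-Z(j-1)$.
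\end{definition}

The value of the linear program \eqref{eq:Z} is nondecreasing and concave in $j$. Moreover $Z(0)=0$, and $Z(j)=\|w\|_1$ for $j\geq k$. Hence
\[
z_1\geq\dots\geq z_k\geq0,\qquad z_j=0\text{ for }j>k,\qquad \|z\|_1=\|w\|_1.
\]
In the language of interpolation theory \cite{BS}, $Z$ is the $K$-functional of $w$ for the pair of norms $\|\cdot\|_1$ and $\|\cdot\|_{(\G,\infty)}$. The next result shows that the profile gives a lower bound on the norm, and that nothing is gained by using another vector.

\begin{proposition}
\label{prop:profile}
Let $w\in\R^d$.
\begin{itemize}
\item[(a)] If $w=\sum_sv^s$ is a finite sum of vectors supported on groups, then $z(w)\prec\sum_s|v^s|\dn$. Consequently $\phi(z(w))\leq\|w\|_{(\G,\phi)}$ for every gauge $\phi$.
\item[(b)] If $y\in\R^d$ and $C\geq1$ satisfy $\phi(y)\leq\|w\|_{(\G,\phi)}\leq C\phi(y)$ for every gauge $\phi$, then the same inequalities hold with $z(w)$ in place of $y$.
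\end{itemize}
\end{proposition}

\subsection{The Spectral $(\G,\phi)$-Support Norm}

Consider tuples $W=(W_1,\dots,W_n)$ of matrices of fixed sizes. Let $\sigma(W)\in\R^d$ be the concatenation of their vectors of singular values, so that $\N_d$ is divided into $n$ blocks. Suppose that $\G$ is invariant under permutations within each block. The condition $\supp(\sigma(W))\in\G$ is then a joint constraint on the ranks of the matrices. For example, nested budgets of the form $\sum_{i\in L}\rank(W_i)\leq k_L$ give a laminar structure.

\begin{proposition}
\label{prop:spectral}
For such $\G$, the function $W\mapsto\|\sigma(W)\|_{(\G,\phi)}$ is a norm with unit ball
\[
\co\{V:\ \supp(\sigma(V))\in\G,\ \phi(\sigma(V))\leq1\}.
\]
\end{proposition}

For $n=1$ and $\phi=\|\cdot\|_p$ this is the spectral $(k,p)$-support norm of \cite{MPS}. The formulas below apply to tuples of matrices on taking $w=\sigma(W)$.

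\section{Computing the Norm}
\label{sec:computing}

We now state our main result. Let
\[
c_k=\sum_{j=1}^k\big(\sqrt j-\sqrt{j-1}\big)^2.
\]
For $0<m<n$ we have
\begin{equation}
\frac{(\sqrt n-\sqrt m)^2}{n-m}=\frac{\sqrt n-\sqrt m}{\sqrt n+\sqrt m}=\tanh\Big(\frac14\ln\frac nm\Big).
\label{eq:tanh}
\end{equation}
Taking $(m,n)=(j-1,j)$ and using $\tanh t\leq t$ shows that $c_k\leq1+\frac14\ln k$. For instance, $c_k<2$ for $k\leq54$ and $c_k<4.5$ for $k\leq10^6$.

\begin{theorem}
\label{thm:main}
Let $\G$ be a group structure whose largest group has $k$ elements.
\begin{itemize}
\item[(i)] For every $w\in\R^d$ and every gauge $\phi$,
\begin{equation}
\phi(z(w))\leq\|w\|_{(\G,\phi)}\leq c_k\,\phi(z(w)).
\label{eq:main}
\end{equation}
For every $k$, the upper bound is attained for some $\G$, $\phi$ and $w\neq0$.

\item[(ii)] If $\G$ is a matroid, then for every $w\in\R^d$ and every gauge $\phi$,
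\begin{equation}
\|w\|_{(\G,\phi)}=\phi(z(w)).
\label{eq:exact}
\end{equation}
In this case $Z$ is, on $\{0,\dots,k\}$, the least concave majorant of
\[
\mu(j)=\max\{\|w_A\|_1:r(A)\leq j\}.
\]
In particular, if $0=j_0<\dots<j_n=k$ are the breakpoints of this majorant, then for $p\in(1,\infty)$
\begin{equation}
\|w\|_{(\G,p)}=\Bigg[\sum_{i=1}^n\bigg(\frac{\mu(j_i)-\mu(j_{i-1})}{(j_i-j_{i-1})^{1/q}}\bigg)^p\Bigg]^{\frac1p}.
\label{eq:closed}
\end{equation}

\item[(iii)] If $\G$ is not a matroid, then there is $w\in\R^d$ with the following property. For every vector $y$, of any finite length, the equality $\|w\|_{(\G,p)}=\|y\|_p$ holds for only finitely many $p$ in each bounded subinterval of $(1,\infty)$.
\end{itemize}
\end{theorem}

To prove the upper bound we write each feasible point of \eqref{eq:dual} as a combination of feasible points of the programs \eqref{eq:Z}. The following lemma does this one coordinate at a time, which is why the overlaps between the groups play no role.

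\begin{lemma}
\label{lem:key}
Let $z_1\geq\dots\geq z_k\geq0$ with $z_1>0$, and let $Z(j)=z_1+\dots+z_j$. There exist $\lambda_1,\dots,\lambda_k\geq0$ and a function $M:[0,1/z_1]\to[0,1]$ such that
\begin{itemize}
\item[(a)] $t=\sum_{j=1}^k\lambda_j\min\{1,jM(t)\}$ for all $t\in[0,1/z_1]$;
\item[(b)] $\sum_{i=1}^kM(v_i)\leq1$ whenever $v_1\geq\dots\geq v_k\geq0$ and $\sum_{i=1}^kz_iv_i\leq1$;
\item[(c)] $\sum_{j=1}^k\lambda_jZ(j)\leq c_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h(0)=0$ and $h(j)=j/Z(j)$ for $j\in\N_k$. Since $z$ is nonincreasing, $h$ is nondecreasing. Let $\Phi$ be the least concave majorant of $h$ on $\{0,\dots,k\}$. The function $\min\{jh(1),h(k)\}$ is a concave majorant of $h$. Hence $\Phi$ agrees with $h$ at $0$, $1$ and $k$, and it attains its maximum at $k$, so it is nondecreasing. Put
\[
\delta_j=\Phi(j)-\Phi(j-1),\qquad\delta_{k+1}=0,\qquad\lambda_j=\delta_j-\delta_{j+1}\geq0\qquad(j\in\N_k).
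\]
Summation by parts gives $\Phi(n)=\sum_j\lambda_j\min\{n,j\}$ for $n\in\N_k$. Define
\[
\Psi(x)=\sum_{j=1}^k\lambda_j\min\{1,jx\},\qquad x\in[0,1].
\]
This function is continuous, concave and nondecreasing. It satisfies $\Psi(0)=0$, $\Psi(1)=1/z_1$, and $\Psi(1/n)=\Phi(n)/n\geq1/Z(n)$ for $n\in\N_k$. Let
\[
M(t)=\min\{x\in[0,1]:\Psi(x)\geq t\}.
\]
By continuity $\Psi(M(t))=t$, which is (a).

The concavity of $\Psi$ implies that $M$ is convex. Also $M(0)=0$ and $M(1/Z(n))\leq1/n$. The convex function $v\mapsto\sum_iM(v_i)$ is therefore at most one at the origin and at each of the points $\one_{\N_n}/Z(n)$. A vector $v$ as in (b) can be written, with $v_{k+1}=0$, as
\[
v=\sum_{n=1}^k\alpha_n\frac{\one_{\N_n}}{Z(n)},\qquad\alpha_n=(v_n-v_{n+1})Z(n)\geq0,
\]
and $\sum_n\alpha_n=\sum_iz_iv_i\leq1$. So $v$ lies in the convex hull of those points, and (b) follows.

For (c), summation by parts gives $\sum_j\lambda_jZ(j)=\sum_j\delta_jz_j$, and $\delta_1z_1=1$. Let $1\leq m<n\leq k$ be consecutive points at which $\Phi=h$. Then $\Phi$ is affine between $m$ and $n$, and by the inequality of arithmetic and geometric means
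\begin{align*}
\sum_{j=m+1}^n\delta_jz_j
&=\frac{1}{n-m}\Big(\frac n{Z(n)}-\frac m{Z(m)}\Big)\big(Z(n)-Z(m)\big)\\
&=\frac1{n-m}\Big(n+m-n\frac{Z(m)}{Z(n)}-m\frac{Z(n)}{Z(m)}\Big)
\leq\frac{(\sqrt n-\sqrt m)^2}{n-m}.
\end{align*}
By \eqref{eq:tanh} and the subadditivity of $\tanh$ on $[0,\infty)$, the last quantity is at most
\[
\sum_{j=m+1}^n\tanh\Big(\frac14\ln\frac j{j-1}\Big)=\sum_{j=m+1}^n\big(\sqrt j-\sqrt{j-1}\big)^2.
\]
As $\Phi=h$ at $1$ and at $k$, adding these bounds proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In (i) and (ii) we may assume that $w\geq0$ and $w\neq0$. The lower bound $\phi(z)\leq\|w\|_{(\G,\phi)}$ is Proposition \ref{prop:profile}. Let $u$ attain the maximum in \eqref{eq:dual}. Then
\begin{equation}
\lb z,|u_I|\dn\rb\leq\phi(z)\,\phi_*(u_I)\leq\phi(z)\qquad\text{for all }I\in\G.
\label{eq:holder}
\end{equation}

\emph{Part (i).} Rescale $w$ so that $\phi(z)=1$, and apply Lemma \ref{lem:key} to $z_1,\dots,z_k$. Since singletons are groups, \eqref{eq:holder} gives $u_i\leq1/z_1$, so we can define
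\[
f^j_i=\min\{1,jM(u_i)\},\qquad i\in\N_d,\ j\in\N_k.
\]
Each group $I$ has at most $k$ elements, so \eqref{eq:holder} and property (b) give $\sum_{i\in I}M(u_i)\leq1$. Thus $f^j(I)\leq j$, and $f^j$ is feasible in \eqref{eq:Z}. Properties (a) and (c) now give
\[
\|w\|_{(\G,\phi)}=\lb u,w\rb=\sum_{j=1}^k\lambda_j\lb f^j,w\rb\leq\sum_{j=1}^k\lambda_jZ(j)\leq c_k.
\]

To see that the bound is attained, let $d=k(k+1)/2$ and partition $\N_d$ into sets $B_1,\dots,B_k$ with $|B_n|=n$. Let $\G$ consist of all subsets of these sets, so that $\|w\|_{(\G,\phi)}=\sum_n\phi(w_{B_n})$. Put $\zeta_n=\sqrt n-\sqrt{n-1}$ for $n\in\N_k$, $\zeta_{k+1}=0$, and
\begin{equation}
w=\sum_{n=1}^k(\zeta_n-\zeta_{n+1})\one_{B_n}.
\label{eq:extremal}
\end{equation}
Then $Z(j)=\sum_n(\zeta_n-\zeta_{n+1})\min\{n,j\}=\sqrt{\min\{j,k\}}$. For the gauge $\phi(x)=\max_{j\in\N_d}S_j(x)/\sqrt j$ we have $\phi(z)=1$ and $\phi(\one_{B_n})=\sqrt n$. Hence
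\[
\|w\|_{(\G,\phi)}=\sum_{n=1}^k(\zeta_n-\zeta_{n+1})\sqrt n=\sum_{n=1}^k\zeta_n^2=c_k.
\]

\emph{Part (ii).} Let $A_t=\{i:u_i>t\}$ for $t\geq0$. Build a group $B$ greedily, by scanning the indices in nonincreasing order of $u_i$ and adding an index whenever the result is a group. Each $A_t$ is an initial segment of this order, so $B\cap A_t$ is a maximal group in $A_t$. Since $\G$ is a matroid,
\begin{equation}
|B\cap A_t|=r(A_t)\qquad\text{for all }t\geq0.
\label{eq:greedy}
\end{equation}
The vector $\one_A$ is feasible in \eqref{eq:Z} whenever $r(A)\leq j$, so $\mu\leq Z$. Therefore
\begin{equation}
\begin{split}
\lb u,w\rb=\int_0^\infty w(A_t)\,dt&\leq\int_0^\infty Z(r(A_t))\,dt\\
&=\int_0^\infty Z(|B\cap A_t|)\,dt=\lb z,|u_B|\dn\rb.
\end{split}
\label{eq:layers}
\end{equation}
The last equality holds because $|u_B|\dn_j>t$ if and only if $j\leq|B\cap A_t|$. Together with \eqref{eq:holder} this proves \eqref{eq:exact}.

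Let $\hat\mu$ be the least concave function on $[0,k]$ which majorizes $\mu$. It is nondecreasing, and $\hat\mu\leq Z$ at the integers because $Z$ is concave. Conversely, let $f$ be feasible in \eqref{eq:Z} for some $j\leq k$, and form $A_t$ and $B$ from $f$ instead of $u$. By \eqref{eq:greedy} we have $\int_0^1r(A_t)\,dt=f(B)\leq j$, and Jensen's inequality gives
\[
\lb f,w\rb=\int_0^1w(A_t)\,dt\leq\int_0^1\hat\mu(r(A_t))\,dt\leq\hat\mu(j).
\]
Hence $Z=\hat\mu$ on $\{0,\dots,k\}$. The profile thus consists of the slopes of $\hat\mu$, the $i$-th slope being repeated $j_i-j_{i-1}$ times, followed by zeros. Taking its $\ell_p$-norm gives \eqref{eq:closed}.

\emph{Part (iii).} Take $K,a,b,c$ as in (F4) and let $w=3\cdot\one_K+\one_{\{a,b,c\}}$. For $p\in(1,\infty)$ put
\[
s=1+2^{1/p},\qquad N=\big(|K|3^p+s^p\big)^{1/p}.
\]
We claim that $\|w\|_{(\G,p)}=N$. The vectors $v=\frac3s\one_K+\one_{\{c\}}$ and $w-v$ are supported on groups, and their $\ell_p$-norms are $N/s$ and $2^{1/p}N/s$. Hence $\|w\|_{(\G,p)}\leq N$. For the reverse inequality let
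\[
u=3^{p-1}\one_K+s^{p-1}\one_{\{c\}}+2^{-1/q}s^{p-1}\one_{\{a,b\}},
\]
so that $\lb u,w\rb=N^p$. The numbers $u_i^q$ equal $3^p$ on $K$, $s^p$ at $c$, and $s^p/2$ at $a$ and $b$. A group $I$ which contains $K$ cannot contain $c$ together with $a$ or $b$, so $\|u_I\|_q^q\leq N^p$. A group which omits an element of $K$ satisfies $\|u_I\|_q^q\leq(|K|-1)3^p+2s^p\leq N^p$, because $s\leq3$. Thus $u/N^{p-1}$ is feasible in \eqref{eq:dual}, and the claim follows.

Now suppose that $\|y\|_p=N$ for infinitely many $p$ in a bounded subinterval of $(1,\infty)$. For these $p$,
\[
g(p):=\sum_{y_i\neq0}|y_i|^p-|K|3^p-2=2\big(1+2^{-1/p}\big)^p-2.
\]
Both sides are real analytic on $(0,\infty)$, so they agree on all of $(0,\infty)$. For $0<p\leq1$ the right hand side lies between $0$ and $2^{1-1/p}$. The entire function $g$ therefore vanishes to infinite order at the origin, so it is identically zero. This is a contradiction, since the right hand side equals $1$ at $p=1$.
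\end{proof}

For $\G=\G_k$ we have $\mu(j)=S_j(w)$ for $0<j<k$ and $\mu(k)=\|w\|_1$. Consider the function which follows $\mu$ up to the index $\ell$ of Section \ref{sec:background} and is affine from there to $(k,\|w\|_1)$. It is concave by \eqref{eq:test}. It majorizes $\mu$ because, if $\ell<k-1$, the failure of \eqref{eq:test} at $\ell+1$ means that $|w|\dn_{\ell+1}<\theta$. Hence $z(w)=T_k(w)$, and \eqref{eq:closed} and \eqref{eq:exact} reduce to the formulas of \cite{MPS} and \cite{KTR}, respectively.

By Proposition \ref{prop:profile}(b), the constant $c_k$ cannot be lowered by replacing the profile with another vector. The theorem also yields one decomposition of $w$ which serves for all gauges.

\begin{corollary}
\label{cor:decomposition}
Every $w\in\R^d$ is a convex combination of vectors $v^s$, each supported on a group, such that $v^s\prec c_k\,z(w)$. If $\G$ is a matroid, they can be chosen with $|v^s|\dn=z(w)$. In that case, for every convex $F:\R^d\to\R$ which is invariant under signed permutations, the convex envelope of the restriction of $F$ to $\{v:\supp(v)\in\G\}$ is $w\mapsto F(z(w))$.
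\end{corollary}

\begin{proof}
For $w\neq0$ use the gauge $\phi(x)=\max_{j\in\N_d}S_j(x)/Z(j)$, for which $\phi(z)=1$. By \eqref{eq:ball} and Theorem \ref{thm:main}, $w=\sum_s\alpha_sv^s$ with positive weights of sum one, $\supp(v^s)\in\G$, and $v^s\prec c_kz$. For a matroid we obtain $v^s\prec z$. Proposition \ref{prop:profile}(a) then gives $Z(j)\leq\sum_s\alpha_sS_j(v^s)\leq Z(j)$ for all $j$, which forces $|v^s|\dn=z$ and $\sum_s\alpha_sF(v^s)=F(z)$. For any other representation of $w$ as a convex combination of vectors supported on groups, convexity, Proposition \ref{prop:profile}(a) and (F1) give $\sum_s\alpha_sF(v^s)\geq F(\sum_s\alpha_s|v^s|\dn)\geq F(z)$.
\end{proof}

For a fixed $\ell_p$-norm the loss grows more slowly than $c_k$. The next result shows that the best constant is asymptotic to $\frac1p(\ln k)^{1/q}$ as $k\to\infty$.

\begin{proposition}
\label{prop:lp}
Let $p\in(1,\infty)$. For every group structure $\G$ and every $w\in\R^d$,
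\[
\|z(w)\|_p\leq\|w\|_{(\G,p)}\leq\big(1+p^{-q}H_{k-1}\big)^{1/q}\,\|z(w)\|_p.
\]
For every $k$ there are $\G$ and $w\neq0$ for which the ratio $\|w\|_{(\G,p)}/\|z(w)\|_p$ is at least $(1+p^{-q}(H_k-1))^{1/q}$.
\end{proposition}

\begin{remark}[The cases $p=1$ and $p=\infty$]
The $\ell_1$ and $\ell_\infty$-norms are $S_d$ and $S_1$. By (F2) and \eqref{eq:dual}, the identity \eqref{eq:exact} holds for them with any group structure.
\end{remark}

\begin{remark}[Intersections of matroids]
If $\G$ is an intersection of $m$ matroids, then every maximal group in $A$ has at least $r(A)/m$ elements \cite{KH}. Since $Z(mj)\leq mZ(j)$, the computation \eqref{eq:layers} shows that $c_k$ may be replaced by $\min\{m,c_k\}$ in \eqref{eq:main}.
\end{remark}

\section{Optimization}
\label{sec:optimization}

We turn to the solution of the problems \eqref{eq:Z} which define the profile. In general these are $k$ linear programs, and a violated constraint can be found by computing a group of maximum weight. For rational $w$, the equivalence of separation and optimization \cite{GLS} therefore gives the profile in polynomial time whenever such a group can be found in polynomial time. This covers explicit lists of maximal groups, matchings, and intersections of two matroids. Each gauge then costs a single evaluation of $\phi$.

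For matroids there are more direct methods. By Theorem \ref{thm:main}(ii), for every $\tau\geq0$,
\begin{equation}
\begin{split}
E(\tau)&:=\max_{A\subseteq\N_d}\{\|w_A\|_1-\tau r(A)\}\\
&\phantom{:}=\max_{0\leq j\leq k}\{Z(j)-\tau j\}=\sum_{j}\max\{z_j-\tau,0\}.
\end{split}
\label{eq:E}
\end{equation}
The function $E$ determines the profile, and each of its values is found by minimizing a submodular function.

\begin{proposition}
\label{prop:algorithm}
If $\G$ is a matroid, then $z(w)$ can be computed with at most $2k-1$ submodular minimizations. If $\G$ is the laminar structure \eqref{eq:laminar}, given by its inclusion tree, then $z(w)$ can be computed in $\mathcal O(d\log d)$ time.
\end{proposition}

The laminar algorithm works from the leaves of the tree to the root. At a set $L$ it concatenates the vectors obtained at the children of $L$ and applies the map $T_{k_L}$ of \eqref{eq:Tk}. For example, let $w=(4,3,2,1,1,1)$, and allow at most three nonzero components, of which at most one is among the first two. The inner constraint replaces $(4,3)$ by $(7,0)$, and the outer one gives
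\[
z(w)=T_3(7,0,2,1,1,1)=\big(7,\tfrac52,\tfrac52,0,0,0\big).
\]
By Proposition \ref{prop:spectral}, the same algorithm evaluates the spectral norm for nested rank budgets once the singular values are known.

\section{Conclusion}

We extended the formula for the $(k,p)$-support norm to arbitrary families of groups and arbitrary symmetric gauge functions. An exact formula with a vector independent of $p$ exists precisely for matroids. For all other families the profile represents the norm within the factor $c_k$, which is optimal over families with groups of size at most $k$. For a fixed $p\in(1,\infty)$ we determined the best constant only asymptotically in $k$, and its exact value remains open. It would also be of interest to test nested rank budgets in multitask learning.

\appendix
\section{Appendix}

This appendix contains the proofs of Propositions \ref{prop:profile}, \ref{prop:spectral}, \ref{prop:lp} and \ref{prop:algorithm}.

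\subsection{Proof of Proposition \ref{prop:profile}}

By (F2), problem \eqref{eq:dual} with $\phi=S_j$ is problem \eqref{eq:Z}. Hence
\begin{equation}
S_j(z)=Z(j)=\|w\|_{(\G,S_j)},\qquad j\in\N_d.
\label{eq:kyfan}
\end{equation}
If $w=\sum_sv^s$ with $\supp(v^s)\in\G$, the triangle inequality gives
\[
S_j(z)\leq\sum_sS_j(v^s)=S_j\Big(\sum_s|v^s|\dn\Big).
\]
So $z\prec\sum_s|v^s|\dn$, and by (F1) we have $\phi(z)\leq\phi(\sum_s|v^s|\dn)\leq\sum_s\phi(v^s)$. Minimizing over decompositions proves (a).

For (b), take $\phi=S_j$ in the hypothesis. By \eqref{eq:kyfan} we obtain $y\prec z$. Hence $\|w\|_{(\G,\phi)}\leq C\phi(y)\leq C\phi(z)$ for every gauge, and the lower bound is part (a).
\qed

\subsection{Proof of Proposition \ref{prop:spectral}}

Let $\mathcal A=\{V:\supp(\sigma(V))\in\G,\ \phi(\sigma(V))\leq1\}$. Suppose that $\|\sigma(W)\|_{(\G,\phi)}\leq1$. By \eqref{eq:ball}, $\sigma(W)$ is a convex combination $\sum_s\alpha_sv^s$ with $\supp(v^s)\in\G$ and $\phi(v^s)\leq1$. Fix singular value decompositions of $W_1,\dots,W_n$, and let $V^s$ be the tuple obtained on replacing the singular values by the corresponding components of $v^s$. Then $W=\sum_s\alpha_sV^s$. The vector $\sigma(V^s)$ is a permutation of $|v^s|$ within blocks, so $V^s\in\mathcal A$.

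Conversely, let $W=\sum_s\alpha_sV^s$ be a convex combination of elements of $\mathcal A$. The vector $x=\sum_s\alpha_s\sigma(V^s)$ lies in the set \eqref{eq:ball}. By (F3) and (F1), applied in each block, $\sigma(W)$ is a convex combination of images of $x$ under signed permutations within blocks. These maps preserve \eqref{eq:ball}, so $\|\sigma(W)\|_{(\G,\phi)}\leq1$.

The function $W\mapsto\|\sigma(W)\|_{(\G,\phi)}$ is absolutely homogeneous and vanishes only at zero. We have shown that it is at most one exactly on the convex set $\co(\mathcal A)$, so it is a norm with this unit ball.
\qed

\subsection{Proof of Proposition \ref{prop:lp}}

The lower bound is Proposition \ref{prop:profile}. For the upper bound let $\delta_1=1$, let $\delta_j=\frac1p(j-1)^{-1/q}$ for all $j\geq2$, and let $\lambda_j=\delta_j-\delta_{j+1}\geq0$. For real $x\geq1$,
\[
\sum_{j=1}^\infty\lambda_j\min\{x,j\}=\int_0^x\delta_{\lceil t\rceil}\,dt\geq1+\int_1^x\frac{t^{-1/q}}p\,dt=x^{1/p}.
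\]
Let $u$ be feasible in \eqref{eq:dual} for the $\ell_p$-norm. Then $0\leq u_i\leq1$. Taking $x=u_i^{-q}$ and dividing by $x$ gives
\[
u_i\leq\sum_{j=1}^\infty\lambda_jf^j_i,\qquad f^j_i=\min\{1,ju_i^q\},
\]
and this also holds if $u_i=0$. Each $f^j$ is feasible in \eqref{eq:Z}, because $\sum_{i\in I}u_i^q\leq1$ for every group $I$. By H\"older's inequality,
\[
\lb u,|w|\rb\leq\sum_{j=1}^\infty\lambda_jZ(j)=\sum_{j=1}^k\delta_jz_j\leq\big(1+p^{-q}H_{k-1}\big)^{1/q}\|z\|_p.
\]

For the example, partition $\N_d$ into $B_1,\dots,B_k$ with $|B_n|=n$. Let $\xi_i=1/n$ for $i\in B_n$, and let $\G=\{I:\xi(I)\leq1\}$. The largest group has $k$ elements. For $n\in\N_k$ put $\eta_n=n^{1/p}-(n-1)^{1/p}$ and $\zeta_n=\eta_n^{q-1}$. Let $\zeta_{k+1}=0$ and define $w\geq0$ by \eqref{eq:extremal}. Since each $B_n$ is a group,
\[
Z(j)\leq\sum_{n=1}^k(\zeta_n-\zeta_{n+1})\min\{n,j\},
\]
and the feasible vector $f_i=\min\{1,j\xi_i\}$ attains this bound. Hence $z_n=\zeta_n$ for $n\in\N_k$. The vector $u_i=\xi_i^{1/q}$ is feasible in \eqref{eq:dual}, so
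\[
\|w\|_{(\G,p)}\geq\sum_{n=1}^k(\zeta_n-\zeta_{n+1})n^{1/p}=\sum_{n=1}^k\zeta_n\eta_n=\|z\|_p\|\eta\|_q.
\]
Finally, $\eta_1=1$ and $\eta_n\geq\frac1pn^{-1/q}$, so $\|\eta\|_q^q\geq1+p^{-q}(H_k-1)$.
\qed

\subsection{Proof of Proposition \ref{prop:algorithm}}

For a general matroid we use the chord method of \cite{ES}. By \eqref{eq:E} and the inequality $\|w_A\|_1\leq Z(r(A))$, any set $A$ attaining $E(\tau)$ gives a point $(r(A),\|w_A\|_1)$ on the graph of $Z$. Start from the points $(0,0)$ and $(k,\|w\|_1)$. For two adjacent known points, evaluate $E$ at the slope $\tau$ of the line through them. If $E(\tau)$ equals the intercept of this line, then $Z$ is affine between the two points. Otherwise we obtain a point of the graph above the line, which by concavity lies strictly between them. The second case occurs at most $k-1$ times and the first at most $k$ times.

Now let $\G$ be laminar. We may assume that $\mathcal L$ contains $\N_d$ and all singletons, and that $1\leq k_L\leq|L|$ for all $L\in\mathcal L$. The inclusion tree then has fewer than $2d$ nodes, and the children of an internal node form a partition of it. The constraints at $L$ and at its descendants define a structure on $L$. It is a truncation of the direct sum of the structures at the children $C$ of $L$, so by induction it is a matroid, with rank function
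\[
r_L(A)=\min\Big\{k_L,\sum_Cr_C(A\cap C)\Big\}.
\]
Let $z^L\in\R^{|L|}$ and $E_L$ be the profile and the function \eqref{eq:E} of the restriction of $w$ to $L$ in this matroid. At a leaf $\{i\}$ the profile is $|w_i|$. At an internal node let $y$ be the concatenation of the vectors $z^C$. Then $\|y\|_1=\|w_L\|_1$, and for $\tau\geq0$
\begin{align*}
E_L(\tau)&=\max\Big\{\|w_L\|_1-\tau k_L,\ \sum_CE_C(\tau)\Big\}\\
&=\max\Big\{\|y\|_1-\tau k_L,\ \sum_j\max\{y_j-\tau,0\}\Big\}.
\end{align*}
The last expression is the function \eqref{eq:E} of the vector $y$ for the rank function $\min\{k_L,|A|\}$. Since this function determines the profile, $z^L=T_{k_L}(y)$.

It remains to bound the running time. We store the positive components of $z^L$ as runs, each given by a value and a multiplicity, and we record their total multiplicity. The runs are kept in a leftist heap ordered by value, which supports merging, insertion and deletion of the minimum in $\mathcal O(\log d)$ time \cite[Ch.~3]{Tarjan}.

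At a node $L$ we merge the heaps of the children. Let $n$ be the number of positive components of $y$. If $n\leq k_L$, then $T_{k_L}(y)=|y|\dn$ and nothing more is needed. Otherwise consider
\[
\Delta(\ell)=(k_L-\ell)|y|\dn_\ell-\sum_{i>\ell}|y|\dn_i,\qquad 1\leq\ell\leq n.
\]
This quantity is negative for $\ell\geq k_L$. It is constant along each run, because
\[
\Delta(\ell)-\Delta(\ell+1)=(k_L-\ell)\big(|y|\dn_\ell-|y|\dn_{\ell+1}\big).
\]
We delete runs in increasing order of value, keeping track of the deleted mass and of the remaining multiplicity $\ell$, until $\ell=0$ or $\Delta(\ell)\geq0$. This finds the largest index satisfying \eqref{eq:test}. Inserting one run of multiplicity $k_L-\ell$ which carries the deleted mass then produces $T_{k_L}(y)$.

Each node inserts at most one run, each run is deleted at most once, and there is at most one merge for each edge of the tree. The algorithm therefore performs $\mathcal O(d)$ heap operations, including those needed to read off the profile at the root.
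\qed

\end{document}
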